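\documentclass[oneside,english,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\id}{id}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

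\title[Gradient flow or universality for neural fields]{A dichotomy between gradient flow and universal dynamics for the Amari neural field model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the deterministic Amari equation on a compact connected domain, with a continuous kernel that does not vanish on the diagonal. Kuehn and T\"olle showed that symmetric definite kernels lead to a gradient flow in a nonlocal Hilbert space. Their construction extends to kernels that are symmetric and definite up to a weight. We prove that every other kernel is dynamically universal. Fix any smooth nonconstant gain with bounded derivatives and equal finite limits at $\pm\infty$, such as a Gaussian. Then every orientation-preserving diffeomorphism of $\R^m$, with $m$ less than the rank of the kernel, is approximated in $C^r$ on the unit ball by a rescaled return map of the field, for all sufficiently small decay rates and a suitable time-independent input. For kernels of infinite rank this gives chaotic attractors of arbitrarily large dimension. For kernels with dense range we also prove that weighted definiteness is necessary for a Hilbert space gradient structure, for sigmoid gains as well. This confirms a conjecture of Kuehn and T\"olle.
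\end{abstract}

\keywords{Amari neural field equation; gradient flow; nonlocal Hilbert space; indefinite kernel; universal dynamics; return map; hyperbolic attractor}
\maketitle

\section{Introduction}

The subject of this paper is the neural field equation
\begin{equation}\label{eq:amari}
\partial_t u=-\alpha u+\int_{\Bcal}w(\cdot,y)f(u(y,t))\,\dd y+I
\end{equation}
of Amari~\cite{Amari}. Here $u(x,t)\in\R$ is the mean potential at a point $x$ of a piece of cortex $\Bcal\subset\R^d$, $\alpha>0$ is the decay rate, $w$ is the connectivity kernel, $f$ is the gain function, and $I=I(x)$ is a time-independent input. Precise assumptions follow in Section~\ref{sec:model}.

One would like to read off from the connectivity what the field can do. Kuehn and T\"olle~\cite{KT} found that for a symmetric nonnegative definite kernel, and for any Lipschitz gain, monotone or not, the equation is a gradient flow in a Hilbert space built from $w$. They proposed to characterize the kernels with a gradient structure, in order to separate a regime of energy decay from one of complex non-equilibrium activity. They also conjectured that some kernels admit no gradient structure in any adapted Hilbert space. Their equation carries additive noise, but both questions concern its drift. Otsetova and T\"olle~\cite{OT} have since used the nonlocal space for kernels with a definite symmetric part, and they note that the mixed case lies outside their method. The other classical source of convergence is the energy of Cohen, Grossberg and Hopfield~\cite{CG,Hopfield}, see also~\cite{KR}. It requires a symmetric kernel and a monotone gain.

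Monotonicity can fail in epileptic seizures, which are one of the motivations of~\cite{KT}. Strongly driven neurons stop firing, and Meijer et al.~\cite{Meijer} argue from recordings during a seizure that the sigmoid should be replaced by a Gaussian. Gains of a similar shape arise as the net output of an excitatory and an inhibitory population, see Example~\ref{ex:EI}.

One might expect a hierarchy of intermediate classes beyond the gradient kernels, in which a slight asymmetry or a single eigenvalue of the wrong sign permits only simple oscillations. In this work we show that there is no such hierarchy. For a continuous kernel that does not vanish on the diagonal, and a fixed smooth nonconstant gain with bounded derivatives and equal finite limits at $\pm\infty$, exactly one of the following holds (Theorem~\ref{thm:main}).
\begin{enumerate}
\item The kernel is symmetric and definite up to a weight. The field is a gradient flow for all $\alpha$ and $I$.
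\item The field is universal. For small $\alpha$, the choice of $I$ alone produces a return map that approximates any prescribed orientation-preserving diffeomorphism, in any dimension below the rank of the kernel.
\end{enumerate}
The bound on the dimension is sharp. For example, the difference-of-Gaussians kernel discussed in~\cite{KT} supports hyperbolic attractors of arbitrarily large dimension as soon as its parameters leave the range found there. A second result, Theorem~\ref{thm:rigid}, covers sigmoid gains and zero input as well. It shows that a kernel with dense range has a Hilbert space gradient structure only in case (i).

Earlier universality theorems for neural models adapt the connectivity to the target dynamics. This is the case in the work of Funahashi and Nakamura~\cite{FN}, Vakulenko~\cite{Vak} and, for Amari-type systems, Bolelli, Greco and Prandi~\cite{BGP}. Williams et al.~\cite{Williams} keep the weights fixed and adjust only the biases, but they need large random networks and approximate trajectories over finite times. We share with them the device of silencing neurons by their input. For parabolic equations, Dancer and Pol\'a\v{c}ik~\cite{DP} realize vector fields on center manifolds by choosing the nonlinearity. To our knowledge, none of the existing results decides universality for a given kernel. Approximation by rescaled return maps is the notion of universality used by Turaev~\cite{Turaev}.

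An arbitrary non-gradient kernel need not provide a center manifold of high dimension, so we use a different mechanism. We first extract from the kernel a finite network with a single linear oscillation. We then modify the gains in very narrow ranges of the potential, which the oscillation crosses simultaneously. This crossing acts on nearby orbits as a scattering map, and a control-theoretic argument shows that such maps approximate every orientation-preserving diffeomorphism. Each potential crosses its range a second time on the way back, and we arrange that these crossings only produce translations. Finally, a static input makes the original field, with its original gain, reproduce the network.

\subsection*{Structure of the paper}
Section~\ref{sec:model} contains the assumptions, the results on gradient structures and the statement of the dichotomy. In Section~\ref{sec:net} we prove universality for finite networks, and in Section~\ref{sec:field} we transfer it to the field. Examples are given in Section~\ref{sec:ex} and a summary in Section~\ref{sec:sum}. Appendix~\ref{sec:app} supplies the matrix analysis behind the linear oscillation.

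\section{The Amari model and kernels of gradient type}\label{sec:model}

\begin{assumption}\label{a:w}
The set $\Bcal\subset\R^d$ is nonempty, compact, connected and equal to the closure of its interior. The kernel $w:\Bcal\times\Bcal\to\R$ is continuous, and $w(x,x)\neq0$ for all $x\in\Bcal$.
\end{assumption}

\begin{assumption}\label{a:f}
The gain $f\in C^\infty(\R)$ is nonconstant, and $f$ and each of its derivatives are bounded.
\end{assumption}

Both assumptions are in force throughout. Write $\Ccal:=C(\Bcal)$ and $Kg:=\int_\Bcal w(\cdot,y)g(y)\,\dd y$. The rank of $K$ on $L^2(\Bcal)$ may be finite or infinite. For $I\in\Ccal$, equation~\eqref{eq:amari} is a smooth, globally Lipschitz differential equation in $\Ccal$, so it generates a smooth flow.

\begin{defn}
The kernel is of \emph{gradient type} if $w(x,y)=w_0(x,y)\rho(y)$, where $\rho\in\Ccal$ has no zeros and $w_0$ is symmetric and nonnegative definite. The gain is of \emph{bell type} if its limits at $+\infty$ and $-\infty$ exist and are equal.
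\end{defn}

Equivalently, $w$ is of gradient type if $\rho(x)w(x,y)$ is symmetric and nonnegative definite for such a $\rho$. Replacing $(w,f)$ by $(-w,-f)$ changes neither the equation nor these notions. In the proofs we may therefore assume that $w(x,x)>0$.

\subsection{Gradient flows in nonlocal Hilbert spaces}

\begin{defn}\label{def:grad}
Let $\Xcal$ be a Hilbert space that is continuously embedded in $L^2(\Bcal)$ and contains $\ran K$. We say that \eqref{eq:amari} is a \emph{gradient flow in $\Xcal$} if there is a G\^ateaux differentiable $\Theta:\Xcal\to\R$ with
\[
\nabla_\Xcal\Theta(v)=\alpha v-Kf(v+I/\alpha),\qquad v\in\Xcal .
\]
\end{defn}

The equation for $v=u-I/\alpha$ then reads $\dot v=-\nabla_\Xcal\Theta(v)$. The next proposition is the construction of~\cite{KT}, with a weight and an input added.

\begin{prop}\label{prop:grad}
Let $w$ be of gradient type and let $\Xcal$ be the reproducing kernel Hilbert space of $w_0$. For all $\alpha>0$ and $I\in\Ccal$, equation \eqref{eq:amari} is a gradient flow in $\Xcal$, and every solution in $\Ccal$ converges to the set of equilibria.
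\end{prop}

\begin{proof}
The operator $K:L^2(\Bcal)\to\Xcal$ is bounded, and $(Kg,h)_\Xcal=\int\rho gh\,\dd x$ by the reproducing property. If $\varphi'=f$, we can therefore take
\[
\Theta(v)=\frac\alpha2\|v\|_\Xcal^2-\int_\Bcal\rho\,\varphi(v+I/\alpha)\,\dd x .
\]
For any solution $u$, the function $v(t)=\int_0^t\ee^{-\alpha(t-s)}Kf(u(s))\,\dd s$ is bounded and Lipschitz in $\Xcal$, and $u=I/\alpha+v+\ee^{-\alpha t}(u(0)-I/\alpha)$. Hence $\dot v=-\nabla_\Xcal\Theta(v)+O(\ee^{-\alpha t})$ in $\Xcal$, and
\[
\frac{\dd}{\dd t}\Theta(v)\le-\frac12\|\nabla_\Xcal\Theta(v)\|_\Xcal^2+C\ee^{-2\alpha t}.
\]
So $\nabla_\Xcal\Theta(v(t))$ is square integrable and Lipschitz in $t$, and thus tends to zero. This gives $\partial_tu\to0$ in $\Ccal$. The forward orbit is precompact by the Arzel\`a--Ascoli theorem, and the claim follows.
\end{proof}

The converse holds for each fixed gain, in particular for the logistic function.

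\begin{thm}\label{thm:rigid}
Fix $f$ and $\alpha$. The kernel is of gradient type if either of the following holds.
\begin{enumerate}
\item There is a space $\Xcal$ in which \eqref{eq:amari} is a gradient flow for every $I\in\Ccal$.
\item The range of $K$ is dense in $L^2(\Bcal)$, and \eqref{eq:amari} is a gradient flow in some space $\Xcal$ for one input, for instance $I=0$.
\end{enumerate}
\end{thm}

\begin{proof}
By the closed graph theorem, $K:L^2(\Bcal)\to\Xcal$ is bounded. Let $K^\sharp:\Xcal\to L^2(\Bcal)$ be its adjoint. The derivative of $\Theta$ at $v$ in direction $h$ is $\alpha(v,h)_\Xcal-\int f(v+I/\alpha)K^\sharp h\,\dd x$. Thus $\Theta$ is $C^2$ on finite-dimensional subspaces, and the symmetry of second derivatives gives
\[
\int_\Bcal f'(u)\,(gK^\sharp h-hK^\sharp g)\,\dd x=0,\qquad g,h\in\Xcal,\quad u\in I/\alpha+\Xcal .
\]
In both cases the functions $u$ that occur are dense in $L^2(\Bcal)$. By dominated convergence the identity holds for all $u\in L^2(\Bcal)$. Since $f'$ is not constant, testing with two-valued functions $u$ yields $gK^\sharp h=hK^\sharp g$ almost everywhere.

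As $w(x,x)\ne0$, there are finitely many $h_i\in\ran K\subset\Ccal$ without a common zero. With $\rho:=\sum_ih_iK^\sharp h_i/\sum_ih_i^2$ we obtain $K^\sharp h=\rho h$ for all $h\in\Xcal$. Hence $(Kg,Kh)_\Xcal=\int g\rho Kh\,\dd x$, so $\rho(x)w(x,y)$ is the kernel of a symmetric nonnegative form.

Every point has a neighborhood $O\subset\Bcal$ with $w\neq0$ on $O\times O$. For almost every $y\in O$ we have $\rho=\rho(y)w(y,\cdot)/w(\cdot,y)$ almost everywhere on $O$. So $\rho$ has a continuous version whose zero set is open and closed. This set is empty because $K\ne0$ and $\Bcal$ is connected.
\end{proof}

\subsection{The dichotomy}

Let $\phi_t$ be a smooth flow in a Banach space, $\Sigma$ a closed affine hyperplane and $\Delta\subset\Sigma$. We call $P:\Delta\to\Sigma$ a \emph{return map} with \emph{return time} $\tau$ if $P(u)=\phi_{\tau(u)}(u)$ for a smooth function $\tau>0$, the flow is transversal to $\Sigma$ at $u$ and at $P(u)$, and $\phi_t(u)\notin\Delta$ for $0<t<\tau(u)$. All diffeomorphisms are of class $C^\infty$.

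\begin{defn}\label{def:univ}
The pair $(w,f)$ is \emph{universal} if the following holds. Let $1\le m<\rank K$, let $\Psi$ be an orientation-preserving diffeomorphism of $\R^m$, and let $r\in\mathbb N$ and $\eta>0$. Then for every sufficiently small $\alpha>0$ there are an input $I\in\Ccal$ and a closed affine hyperplane $\Sigma\subset\Ccal$, with continuous affine coordinates $(\xi,z)\in\R^m\times Z$ for a Banach space $Z$, such that \eqref{eq:amari} has a return map $P$ on $\Delta=\{|\xi|\le1,\ \|z\|_Z\le1\}$ with
\[
\big\|P(\xi,z)-(\Psi(\xi),0)\big\|_{C^r(\Delta)}<\eta .
\]
\end{defn}

Thus $P$ is close to $\Psi$ in $m$ directions and contracts strongly in all the others. Our main result is the following.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a:w} and \ref{a:f} hold, and let $f$ be of bell type. Then exactly one of the following is true.
\begin{enumerate}
\item The kernel is of gradient type, so that \eqref{eq:amari} is a gradient flow for all $\alpha$ and $I$.
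\item The pair $(w,f)$ is universal.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:main}
Let $f$ be of bell type and let $w$ not be of gradient type. Let $\Lambda$ be a compact hyperbolic set of an orientation-preserving diffeomorphism $\Psi$ of $\R^m$, where $1\le m<\rank K$. For every sufficiently small $\alpha>0$ there is an input for which \eqref{eq:amari} has a compact invariant set on which the flow is orbit equivalent to the suspension of $\Psi|_\Lambda$. If $\Lambda$ is asymptotically stable, then this set is asymptotically stable in $\Ccal$.
\end{cor}

The proofs are completed in Section~\ref{sec:field}. Kernels of rank one are of gradient type. Hence, with a gain of bell type, every kernel that is not of gradient type supports arbitrarily many coexisting stable limit cycles. If its rank is at least three, it supports suspended horseshoes and Plykin attractors. If its rank is infinite, products of Plykin attractors give chaotic attractors of arbitrarily large dimension.

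\begin{rem}
The restriction $m<\rank K$ is sharp. Modulo $\ran K$, the linearized flow is multiplication by $\ee^{-\alpha t}$. So if $K$ has finite rank, a periodic orbit has at most $\rank K-1$ unstable multipliers. A map $\Psi$ with an expanding fixed point at the origin would produce $m$ of them.
\end{rem}

\section{Universality of finite networks}\label{sec:net}

Let $W$ be a real $N\times N$ matrix with positive diagonal. For a vector $\kappa$, write $D_\kappa$ for the diagonal matrix with entries $\kappa_j$. We call $W$ \emph{connected} if the graph with edges $\{i,j\}$ such that $W_{ij}W_{ji}\neq0$ is connected. We say that $W$ is of \emph{gradient type} if $D_\rho W$ is symmetric and nonnegative definite for some $\rho\in(0,\infty)^N$.

Let $k_1,\dots,k_N$ be the columns of $W$, let $V\subset\R^N$ be their span, and put $n:=\dim V$. We study the network
\begin{equation}\label{eq:net}
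\dot v=-v+\sum_{j=1}^Nk_jF_j(v_j),\qquad v\in V,
\end{equation}
in which, for now, each unit has its own arbitrary gain $F_j\in C^\infty(\R)$.

\begin{thm}\label{thm:net}
Let $W$ have positive diagonal, be connected, and not be of gradient type. Let $\Psi$ be an orientation-preserving diffeomorphism of $\R^{n-1}$, and let $r\in\mathbb N$ and $\eta>0$. There are $F_1,\dots,F_N$ and an affine hyperplane in $V$, with affine coordinates $\xi\in\R^{n-1}$, such that \eqref{eq:net} has a return map $P$ on $\{|\xi|\le2\}$ with
\[
\|P-\Psi\|_{C^r}<\eta,\qquad \|\ee^{-\tau}\|_{C^r}<\eta .
\]
\end{thm}

For the rest of this section, $W$ satisfies the hypotheses of this theorem.

\subsection{A slow linear oscillation}

The following lemma is proved in Appendix~\ref{sec:app}.

\begin{lem}\label{lem:osc}
There are arbitrarily small $\omega>0$ for which some $\kappa\in\R^N$ has these properties: $1+\ii\omega$ is an algebraically simple eigenvalue of $WD_\kappa$, its eigenvector has no zero entry, and $1+\ii q\omega$ is not an eigenvalue for any integer $q$ with $|q|\ge2$.
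\end{lem}

Fix such $\omega$ and $\kappa$, and put $T:=2\pi/\omega$ and $A:=(WD_\kappa-1)|_V$. The linear network $\dot v=Av$ has a $T$-periodic solution $\gamma$ that traces an ellipse, with
\[
\gamma_j(t)=a_j\cos\omega(t-\tau_j),\qquad a_j>0 .
\]
In particular $n\ge2$. Units $i$ and $j$ are \emph{in phase} if $\gamma_i$ and $\gamma_j$ are proportional, that is, if $2\tau_i\equiv2\tau_j$ modulo $T$. They are \emph{twins} if rows $i$ and $j$ of $W$ are proportional, that is, if the coordinates $v_i$ and $v_j$ are proportional on $V$. Twins are in phase. The first-order response to a perturbation $H=(H_j)\in C^\infty(\R)^N$ of the gains is governed by
\begin{equation}\label{eq:resp}
\dot y=Ay+\sum_jk_jH_j(\gamma_j(t)),\qquad y\in V .
\end{equation}

\begin{lem}\label{lem:prep}
The origin of time can be chosen such that, with $c:=\dot\gamma(0)$, the following hold.
\begin{enumerate}
\item $c_j\neq0$ for all $j$. Hence there is exactly one $t_j\in(0,T)$ with $\gamma_j(t_j)=\gamma_j(0)$. We have $\dot\gamma_j(t_j)=-c_j$, and $t_i=t_j$ if and only if $i$ and $j$ are in phase.
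\item $W_{ii}W_{ij}/c_i^2\ne W_{jj}W_{ji}/c_j^2$ for some pair $i\neq j$.
\item For some $H^*$, equation \eqref{eq:resp} has a $T$-periodic solution $y^*$ such that the numbers $\beta_j:=(y_j^*(t_j)-y_j^*(0))/c_j$ satisfy $\beta_i\ne\beta_j$ whenever $i,j$ are in phase but not twins.
\item For every $b\in V$ there is an $H^0$ for which the solution $y^0$ of \eqref{eq:resp} with $y^0(0)=0$ satisfies $y^0(T)+b\in\R c$.
\end{enumerate}
\end{lem}

\begin{proof}
We show that each of (i)--(iii) excludes only finitely many origins modulo $T$. This is clear for (i).

Since $\gamma$ is an ellipse, not all units are in phase. By connectedness some edge $\{i,j\}$ joins two units that are not in phase. Then $\dot\gamma_i^2$ and $\dot\gamma_j^2$ are linearly independent trigonometric polynomials, which gives (ii).

For (iii), let $\gamma_i=\lambda\gamma_j$, where $i,j$ are not twins, and put $\ell(v):=v_i-\lambda v_j$. Choose $l$ with $\ell(k_l)\neq0$. For $q\ge2$, let $H_l$ be the rescaled Chebyshev polynomial with $H_l(\gamma_l(t))=\cos q\omega(t-\tau_l)$, and let the other components of $H$ vanish. Then \eqref{eq:resp} has a $T$-periodic solution with
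\[
\ell(y(\tau_j+s))=\operatorname{Re}\big(\chi_q\ee^{\ii q\omega s}\big),\qquad
\chi_q=\ee^{\ii q\omega(\tau_j-\tau_l)}\,\ell\big((\ii q\omega-A)^{-1}k_l\big).
\]
Along a sequence $q\to\infty$ with $\ee^{\ii q\omega(\tau_j-\tau_l)}\to1$ we have $\ii q\omega\chi_q\to\ell(k_l)\in\R\setminus\{0\}$. So $\chi_q\notin\R$ for some $q$, and $\ell\circ y$ is not even about $\tau_j$. Evenness is a linear condition. Hence a generic linear combination $(H^*,y^*)$ of these pairs violates it for all such $i,j$ at once. If the origin is moved to $t$, then
\[
c_i(\beta_i-\beta_j)=\ell(y^*(2\tau_j-t))-\ell(y^*(t)),
\]
which is a nonzero trigonometric polynomial in $t$.

Claim (iv) holds for every origin. Constant $H$ give $y(T)=\int_0^T\ee^{tA}h\,\dd t$ with $h\in V$ arbitrary. By Lemma~\ref{lem:osc}, these vectors fill the spectral complement of the plane spanned by $\gamma(0)$ and $c$. The choice $H_j(s)=\kappa_js$ gives the forcing $(A+1)\gamma$, and so $y(T)=T(c+\gamma(0))$. Together with $c$, these vectors span $V$.
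\end{proof}

\subsection{Scattering maps}

Choose $\eps_0>0$ with $\eps_0\sum_j|W_{ij}|\le|c_i|/2$ for all $i$. A \emph{profile} is a tuple $g\in C_c^\infty(\R)^N$ with $\|g_j\|_\infty\le\eps_0$ for all $j$. Consider
\begin{equation}\label{eq:scat}
\frac{\dd\xi}{\dd s}=\sum_jk_j\,g_j(c_js+\xi_j),\qquad\xi\in V .
\end{equation}
Each argument $c_js+\xi_j$ moves monotonically with speed at least $|c_j|/2$. So solutions are constant for large $|s|$, locally uniformly in $\xi(-\infty)$, and the \emph{scattering map} $S_g:\xi(-\infty)\mapsto\xi(+\infty)$ is smooth. If $\xi(s)$ is a solution, then so is $\xi(s+s_0)+s_0c$. Therefore $S_g$ commutes with translations along $c$ and induces a map $\bar S_g$ of
\[
Q:=V/\R c .
\]
Let $\Scal$ be the closure of the set of all $\bar S_g$ in $C^\infty(Q,Q)$, with the topology of locally uniform convergence of all derivatives.

\begin{prop}\label{prop:scat}
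The set $\Scal$ contains every orientation-preserving diffeomorphism of $Q$.
\end{prop}

\begin{proof}
\emph{Step 1: compositions and translations.}
Let $g$ and $\tilde g$ be profiles. For large $s_0$, the functions $g_j+\tilde g_j(\cdot-c_js_0)$ form a profile whose scattering map equals $S_{\tilde g}\circ S_g$ on any given compact set. So $\Scal$ is closed under composition. If only $g_j$ is nonzero, then $S_g$ is the translation by
\[
k_j\int_\R\frac{g_j(y)}{|c_j+W_{jj}g_j(y)|}\,\dd y .
\]
The integral takes every real value, as one sees by stretching a $g_j$ of fixed sign. Since the $k_j$ span $V$, the set $\Scal$ contains all translations.

The profile $g(\cdot/L)$ has the scattering map $LS_g(\cdot/L)$. Subtracting $LS_g(0)$ and letting $L\to\infty$, we see that the map induced on $Q$ by the derivative $DS_g(0)$ also belongs to $\Scal$.

\emph{Step 2: linear maps.}
Let $e_0,\dots,e_N$ be the standard basis of $\R^{1+N}$. Define $\pi:\R^{1+N}\to V$ by $\pi e_0=c$ and $\pi e_j=k_j$, and for $1\le i,j\le N$ put $E_{ij}a:=(\pi a)_j\,e_i$. Then $E_{ij}E_{lp}=W_{jl}E_{ip}$, so the span $\mathfrak g$ of the $E_{ij}$ is an algebra. We compute
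\begin{align*}
[E_{ii},E_{jj}]&=W_{ij}E_{ij}-W_{ji}E_{ji},\\
[E_{ii},[E_{ii},E_{jj}]]&=W_{ii}(W_{ij}E_{ij}+W_{ji}E_{ji})-2W_{ij}W_{ji}E_{ii},\\
[E_{ij},E_{jl}]&=W_{jj}E_{il}-W_{li}E_{jj}.
\end{align*}
By the first two identities, the Lie algebra generated by the $E_{jj}$ contains $E_{ij}$ and $E_{ji}$ for every edge $\{i,j\}$. By the third identity and connectedness, it equals $\mathfrak g$. Hence the vector fields $\Phi\mapsto E_{jj}\Phi$ are bracket generating on a small open ball $\mathcal O$ around $1$ in the affine space $1+\mathfrak g$. By the Chow--Rashevskii theorem~\cite{AS}, any two points of $\mathcal O$ are joined inside $\mathcal O$ by finitely many integral arcs of these fields, run forward or backward. We take $\mathcal O$ so small that $|\Phi e_0-e_0|\le\eps_0$ on $\mathcal O$.

Let $X$ be a small endomorphism of $V$ with $Xc=0$. Using a basis of $V$ chosen among the $k_j$, we find a small $\tilde X\in\mathfrak g$ with $\pi\tilde X=X\pi$ and $\tilde Xe_0=0$. Join $1$ to $1+\tilde X$ as above, and reparametrize the path so that it stops to infinite order at its corners. This gives $\Phi:\R\to\mathcal O$ with
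\[
\Phi'=\sum_j\lambda_j(s)E_{jj}\Phi,\qquad\lambda_j\in C_c^\infty(\R),\qquad\Phi(-\infty)=1,\quad\Phi(+\infty)=1+\tilde X .
\]
Write $\Phi e_0=e_0+\sum_jb_j(s)e_j$. The $b_j$ are bounded by $\eps_0$, and they have compact support because $\tilde Xe_0=0$. Define $x(s)\in V$ by $x'=\pi\Phi e_0=c+\sum_jk_jb_j$, with $x(s)=cs$ near $-\infty$. Each coordinate $x_j$ is a diffeomorphism of $\R$, and $b_j'=\lambda_jx_j'$.

So $g_j:=b_j\circ x_j^{-1}$ defines a profile with $g_j'(x_j(s))=\lambda_j(s)$, and $x(s)-cs$ is the solution of \eqref{eq:scat} that starts at $0$. The variational equation along it is $\zeta'=\sum_j\lambda_jk_j\zeta_j$. It is solved by $\pi\Phi(s)a$ for every $a\in\R^{1+N}$. Hence $DS_g(0)=1+X$. By Step 1, $\Scal$ contains a neighborhood of the identity in $GL(Q)$, and therefore the whole identity component $GL_+(Q)$.

\emph{Step 3: a nonlinear interaction.}
Let $\Tcal$ be the set of vector fields $Y$ on $Q$ for which there are $S^t\in\Scal$ with $(S^t-\id)/t\to Y$ in $C^\infty(Q,Q)$ as $t\downarrow0$. It is closed, by a diagonal argument. By Steps 1 and 2, it is a convex cone that is invariant under conjugation by $GL_+(Q)$.

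Take $i,j$ from Lemma~\ref{lem:prep}(ii) and $\varphi,\psi\in C_c^\infty(\R)$. Let $g_i=\eps\varphi(\cdot/c_i)$ and $g_j=\eps\psi(\cdot/c_j)$, with all other components zero. Expand the solution of \eqref{eq:scat} as $\xi+\eps\xi^{(1)}(s)+\eps^2\xi^{(2)}(s)+O(\eps^3)$. The expansion holds with all derivatives in the initial value $\xi$, locally uniformly. Abbreviate $\varphi=\varphi(s+\xi_i/c_i)$ and $\psi=\psi(s+\xi_j/c_j)$. Then $\partial_s\xi^{(1)}=k_i\varphi+k_j\psi$, and integration by parts gives
\begin{align*}
\xi^{(2)}(+\infty)&=\frac{k_i}{c_i}\int\varphi'\xi^{(1)}_i\,\dd s+\frac{k_j}{c_j}\int\psi'\xi^{(1)}_j\,\dd s\\
&=-\frac{k_i}{c_i}\int\varphi\,(W_{ii}\varphi+W_{ij}\psi)\,\dd s-\frac{k_j}{c_j}\int\psi\,(W_{ji}\varphi+W_{jj}\psi)\,\dd s .
\end{align*}
The vector $\xi^{(1)}(+\infty)$ and the integrals of $\varphi^2$ and $\psi^2$ do not depend on $\xi$. Thus, up to a translation,
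\[
S_g(\xi)=\xi+\eps^2R(\ell(\xi))\,\nu+O(\eps^3),
\]
where
\[
\ell(\xi)=\frac{\xi_i}{c_i}-\frac{\xi_j}{c_j},\qquad
\nu=\frac{W_{ij}}{c_i}k_i+\frac{W_{ji}}{c_j}k_j,\qquad
R(\theta)=-\int_\R\varphi(s+\theta)\psi(s)\,\dd s .
\]
Note that $\ell(c)=0$, so $\ell$ is a linear form on $Q$. Functions $R$ of this form are dense in $C^\infty(\R)$. Hence $R(\ell(\cdot))\nu\in\Tcal$ for every $R\in C^\infty(\R)$. Moreover,
\[
\ell(\nu)=W_{ii}W_{ij}/c_i^2-W_{jj}W_{ji}/c_j^2\neq0 .
\]

\emph{Step 4: conclusion.}
We finish as in the Anders\'en--Lempert theory of shears~\cite{AL}. Up to scalar factors, which can be absorbed in $R$, the group $GL_+(Q)$ acts transitively on the pairs $(\ell,\nu)\in Q^*\times Q$ with $\ell(\nu)\neq0$. Since $\Tcal$ is closed, it contains $R(\ell(\cdot))\nu$ for all $R$, $\ell$ and $\nu$. Powers of linear forms span the polynomials, so $\Tcal$ contains every smooth vector field.

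If $Y$ has compact support and $S^t$ is as in Step 3, the Euler approximations $(S^{t/p})^{\circ p}$ converge in $C^\infty(Q,Q)$ to the time-$t$ map of $Y$ as $p\to\infty$. So $\Scal$ contains this map. By freezing time on short intervals, $\Scal$ also contains the time-one map of every compactly supported time-dependent vector field. Finally, an orientation-preserving diffeomorphism $\Psi$ is smoothly isotopic to the identity, because $(\Psi(t\,\cdot)-\Psi(0))/t$ joins $D\Psi(0)\in GL_+(Q)$ to $\Psi-\Psi(0)$. Cutting off the generator of the isotopy shows that $\Psi$ agrees with such a time-one map on any given ball.
\end{proof}

\subsection{The return map}

We now insert a scattering map into the oscillation $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Choose $\omega$ so small that $\ee^{-T}<\eta/2$. Fix a complement $V_1$ of $\R c$ in $V$ and identify $V_1\cong Q\cong\R^{n-1}$. Since $\ee^{TA}c=c$ and $\det\ee^{TA}>0$, the map $\ee^{TA}$ induces some $M\in GL_+(Q)$. By Proposition~\ref{prop:scat} there is a profile $g$ with
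\begin{equation}\label{eq:target}
\|M\circ\bar S_g-\Psi\|_{C^r(\{|\xi|\le2\})}<\eta/2 .
\end{equation}
We shall choose, in this order, a perturbation $H^0$, a large number $L$ and a small number $\delta>0$. In the notation of Lemma~\ref{lem:prep}, put $H:=H^0+LH^*$ and $y:=y^0+Ly^*$, and define
\[
F_j(s):=\kappa_js+\delta H_j(s)+g_j\Big(\frac{s-\gamma_j(0)}{\delta}-y_j(0)\Big).
\]
The substitution $v=\gamma+\delta(y+\xi)$ turns \eqref{eq:net} into
\begin{equation}\label{eq:blow}
\dot\xi=A\xi+\frac1\delta\sum_jk_j\,g_j\Big(\frac{\gamma_j(t)-\gamma_j(0)}{\delta}+y_j(t)-y_j(0)+\xi_j\Big)+O(\delta).
\end{equation}
The last term is $\sum_jk_j[H_j(\gamma_j+\delta(y_j+\xi_j))-H_j(\gamma_j)]$, and it is $O(\delta)$ with all its $\xi$-derivatives on bounded sets. Fix $t_*>0$ with $t_j<T-t_*$ for all $j$. We solve \eqref{eq:blow} on $[-t_*,T-t_*]$ for initial values in a fixed compact set.

\emph{The limit $\delta\to0$.}
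As long as $\xi$ stays in a bounded set, the $j$th term of the sum vanishes unless $t$ is within $O(\delta)$ of $0$ or of $t_j$. Outside these windows, \eqref{eq:blow} is an $O(\delta)$-perturbation of $\dot\xi=A\xi$. Inside them we use the time $s=t/\delta$ or $s=(t-t_j)/\delta$. Then $s$ ranges over a bounded interval, and the right-hand side is smooth in $(\delta,s,\xi)$ up to $\delta=0$. In the window at $0$ the limit equation is \eqref{eq:scat}. In the window at $t_j$ it is
\begin{equation}\label{eq:back}
\frac{\dd\xi}{\dd s}=\sum_{i:\,t_i=t_j}k_i\,g_i(c_i\varsigma_i),\qquad
\varsigma_i:=-s+L\beta_i+\frac{y_i^0(t_i)+\xi_i}{c_i}.
\end{equation}
Here $\dd\varsigma_i/\dd s\in[-\frac32,-\frac12]$, so the displacement of $\xi$ in each window is bounded in terms of $g$. The limit trajectories are therefore bounded, uniformly in $H^0$ and $L$. For fixed $H^0$ and $L$, smooth dependence on parameters shows that the solution map of \eqref{eq:blow} converges in $C^r$ to that of the limit dynamics.

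\emph{The second crossings.}
Fix $H^0$. The $i$th term of \eqref{eq:back} vanishes unless $|s-L\beta_i|\le C$, where $C$ does not depend on $L$. By Lemma~\ref{lem:prep}(iii), for large $L$ these intervals are disjoint for units that are not twins. Within a class $\mathcal J$ of twins, $v_i/c_i$ is independent of $i\in\mathcal J$ for every $v\in V$. So the $\varsigma_i$, $i\in\mathcal J$, have a common value $\varsigma$. On the interval belonging to $\mathcal J$ it solves the autonomous scalar equation
\[
\frac{\dd\varsigma}{\dd s}=-\Omega_{\mathcal J}(\varsigma),\qquad
\Omega_{\mathcal J}(\varsigma):=1-\sum_{l\in\mathcal J}\frac{W_{il}}{c_i}g_l(c_l\varsigma)\ge\frac12 .
\]
Hence the class $\mathcal J$ merely translates $\xi$ by
\[
b_{\mathcal J}=\sum_{l\in\mathcal J}k_l\int_\R\frac{g_l(c_l\varsigma)}{\Omega_{\mathcal J}(\varsigma)}\,\dd\varsigma .
\]
This vector does not depend on $\xi$, $H^0$ or $L$. Let $t_{\mathcal J}$ be the common value of $t_i$ on $\mathcal J$, and put $b:=\sum_{\mathcal J}\ee^{(T-t_{\mathcal J})A}b_{\mathcal J}$. We choose $H^0$ for this $b$ by Lemma~\ref{lem:prep}(iv), and then $L$ as large as required above.

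\emph{The section.}
Introduce the affine coordinate $x\in V$ by
\[
v=\gamma(-t_*)+\delta y(-t_*)+\delta\,\ee^{-t_*A}x .
\]
We have $y(t+T)-y(t)=\ee^{tA}y^0(T)$. So, in this coordinate, the time-$T$ map of \eqref{eq:net} converges in $C^r$ on the chosen compact set to
\[
x\mapsto\ee^{TA}S_g(x)+b+y^0(T),\qquad\text{where }b+y^0(T)\in\R c .
\]
Since $\gamma_j(-t_*)\ne\gamma_j(0)$, the terms $g_j$ vanish for bounded $x$ and small $\delta$. There the network reads $\delta\dot x=c+O(\delta)$, with all derivatives. By the implicit function theorem, orbits that start in $\Delta=\{x\in V_1:|x|\le2\}$ hit $V_1$ transversally at a time $\tau$ with $\|\tau-T\|_{C^r}=O(\delta)$. The resulting map converges in $C^r$ to $M\circ\bar S_g$.

These orbits follow the ellipse $\gamma$ within distance $O(\delta)$. They can thus meet $\Delta$ only within time $O(\delta)$ of either end, where they cross $V_1$ just once. So we have a return map, and \eqref{eq:target} gives the claim for small $\delta$.
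\end{proof}

\section{From networks to neural fields}\label{sec:field}

Three steps remain. We find a suitable matrix inside the kernel, we build the gains $F_j$ from the given gain $f$, and we realize the resulting network by an input. A \emph{sample} of $w$ is a matrix $W=(w(x_i,x_j))_{i,j\le N}$ with distinct points $x_i\in\Bcal$. Recall that we may assume $w(x,x)>0$.

\begin{lem}\label{lem:sample}
If $w$ is not of gradient type and $m<\rank K$, then $w$ has a connected sample of rank at least $m+1$ that is not of gradient type.
\end{lem}

\begin{proof}
There is an $\eps>0$ with $w(x,y)>0$ for $|x-y|<\eps$. Any two points of $\Bcal$ are joined by a finite chain with steps shorter than $\eps$, so every sample can be enlarged to a connected one. The span of the functions $w(\cdot,y)$ has dimension at least $m+1$, so some sample has rank at least $m+1$. Principal submatrices inherit gradient type. It therefore suffices to find one sample that is not of gradient type.

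Suppose there is none, and fix $x_0\in\Bcal$. On a connected sample containing $x_0$, the weights are uniquely determined by $\rho(x_0)=1$ and by symmetry along the edges. The union of two such samples is connected, so the weights are consistent. They define $\rho:\Bcal\to(0,\infty)$ such that $\rho(x)w(x,y)$ is symmetric and nonnegative definite. Near any $y$ we have $\rho=\rho(y)w(y,\cdot)/w(\cdot,y)$, so $\rho$ is continuous. Then $w$ is of gradient type, a contradiction.
\end{proof}

The next lemma uses a duality argument in the manner of Cybenko~\cite{Cybenko}. We need positive coefficients, because they will be volumes.

\begin{lem}\label{lem:cone}
Let $f$ be of bell type. The finite sums $b+\sum_qa_qf(\cdot+\theta_q)$ with $a_q>0$ and $b,\theta_q\in\R$ are dense in $C^\infty(\R)$.
\end{lem}

\begin{proof}
We may assume $f(\pm\infty)=0$. If the claim fails, the Hahn--Banach theorem gives a compactly supported distribution $U\ne0$ with $U(1)=0$ and $U(f(\cdot+\theta))\ge0$ for all $\theta$. After convolution with a narrow nonnegative mollifier, $U=\varphi'$ with $0\neq\varphi\in C_c^\infty(\R)$. The function $\theta\mapsto\int\varphi(s)f(s+\theta)\,\dd s$ is then monotone and tends to zero at both ends, so it vanishes.

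As $\hat\varphi$ is entire, the tempered distribution $\hat f$ has locally finite support. If $\hat\psi\in C_c^\infty(\R)$, then $\psi*f$ is a finite sum of polynomials times characters. It tends to zero at infinity, so it vanishes. Hence $f=0$, contrary to Assumption~\ref{a:f}.
\end{proof}

\begin{lem}\label{lem:embed}
Let $f$ be of bell type with $f(\pm\infty)=0$. Let $W$ be a sample with columns $k_j$ and range $V$, and let
\[
\mathcal N(v)=-v+\sum_{q=1}^pa_q\,k_{j_q}f(v_{j_q}+\theta_q),\qquad a_q>0 .
\]
Let $R,\eps>0$ and $r\in\mathbb N$. For every sufficiently small $\alpha>0$ there are an input $I\in\Ccal$, a Banach space $Z$ and continuous affine coordinates $(v,z)\in V\times Z$ on $\Ccal$ with the following property. In the time variable $\alpha t$, the vector field of \eqref{eq:amari} is $\eps$-close to $(\mathcal N(v),-z)$ in $C^r(\{|v|\le R,\ \|z\|_Z\le R\})$.
\end{lem}

\begin{proof}
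Let $E\subset\Ccal$ be the span of the functions $w_j:=w(\cdot,x_j)$. Evaluation at $x_1,\dots,x_N$ maps $E$ onto $V$ and $w_j$ to $k_j$. Let $Z'$ be its kernel, and identify $V$ through this map with a complement of $Z'$ in $E$. Then $w_j-k_j\in Z'$. Let $Z''$ be a closed complement of $E$ in $\Ccal$, and put $Z:=Z'\oplus Z''$. For $\sigma\in(0,1)$ we use the equivalent norm
\[
\|v+z'+z''\|_\sigma:=|v|+\sigma\|z'\|_\infty+\sigma^{-1}\|z''\|_\infty
\]
on $\Ccal$, and its restriction on $Z$. Constants $C$ below do not depend on $\sigma$ or $\alpha$.

Given $\sigma$, for every sufficiently small $\alpha$ there are disjoint closed balls $B_q\subset\Bcal$ of volume $\alpha a_q$, lying so close to $x_{j_q}$ that
\[
\|w(\cdot,y)-w_{j_q}\|_\infty\le\sigma^2,\qquad|e(y)-e(x_{j_q})|\le\sigma^2\|e\|_\infty\qquad(y\in B_q,\ e\in E).
\]
For $y\in B_q$ and $\tilde u=v+z'+z''$, these bounds and $z'(x_{j_q})=0$ imply
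\begin{equation}\label{eq:two}
\|w(\cdot,y)-k_{j_q}\|_\sigma\le C\sigma,\qquad|\tilde u(y)-v_{j_q}|\le C\sigma\|\tilde u\|_\sigma .
\end{equation}
Let $h\in\Ccal$ equal $\theta_q$ on $B_q$ and $-L$ outside a neighborhood $O$ of $\bigcup_qB_q$. Put $I:=\alpha h$ and $\tilde u:=u-h$. In the time $\alpha t$, the vector field is
\[
-\tilde u+\sum_q\frac{a_q}{|B_q|}\int_{B_q}w(\cdot,y)f(\tilde u(y)+\theta_q)\,\dd y+\frac1\alpha\int_{\Bcal\setminus\bigcup_qB_q}w(\cdot,y)f(\tilde u(y)+h(y))\,\dd y .
\]
The second estimate in \eqref{eq:two} says that the linear functionals $\tilde u\mapsto\tilde u(y)$ and $\tilde u\mapsto v_{j_q}$ differ by at most $C\sigma$ in the dual norm. The derivatives of $f$ are bounded. So on the given set, the first two terms differ from $(\mathcal N(v),-z)$ by at most $C\sigma$ in $C^r$. We fix $\sigma$ with $C\sigma<\eps/2$.

Now fix $\alpha$ as well. On the given set $\|\tilde u\|_\infty$ is bounded. By interpolation, all derivatives of $f$ tend to zero at $-\infty$. So the integral over $\Bcal\setminus O$ tends to zero in $C^r$ as $L\to\infty$. The integral over $O\setminus\bigcup_qB_q$ tends to zero in $C^r$ with the measure of this set, uniformly in $L$. A suitable choice of $O$ and $L$ makes the last term smaller than $\eps/2$.
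\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w$ not be of gradient type, and let $m,\Psi,r,\eta$ be given. We may assume $f(\pm\infty)=0$, since adding a constant to $f$ amounts to adding a multiple of $K1$ to $I$. Take a sample of rank $n\ge m+1$ from Lemma~\ref{lem:sample}. For small $\eta'>0$, apply Theorem~\ref{thm:net} with accuracy $\eta'$ to the diffeomorphism $(\xi,\xi')\mapsto(\Psi(\xi),\eta'\xi')$ of $\R^m\times\R^{n-1-m}$. Let $P_0$ and $\tau$ be the return map and the return time.

For any Banach space $Z$, the product of this network with $\dot z=-z$ has the return map
\[
(\xi,\xi',z)\mapsto\big(P_0(\xi,\xi'),\ \ee^{-\tau(\xi,\xi')}z\big)\qquad\text{on }\{|\xi|,|\xi'|,\|z\|_Z\le1\}.
\]
If $\eta'$ is small, this map is $\eta/2$-close in $C^r$ to $(\Psi(\xi),0,0)$. By Gronwall's inequality for the variational equations and the implicit function theorem, there are $R,\eps>0$ such that every smooth vector field that is $2\eps$-close to the product in $C^{r+1}(\{|v|,\|z\|_Z\le R\})$ has a return map within $\eta/2$ of this one. These estimates involve only the finite-dimensional network, so $R$ and $\eps$ do not depend on $Z$.

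By Lemma~\ref{lem:cone}, with an error less than $\eps$ we can replace each $F_j$ by a constant $b_j$ plus a positive combination of translates of $f$. The shift $v\mapsto v-\sum_jb_jk_j$ removes the constants and only changes the thresholds. The network then has the form required in Lemma~\ref{lem:embed}. That lemma realizes it with a further error less than $\eps$, for every sufficiently small $\alpha$. Taking $(\xi',z)$ as the transversal coordinate, we conclude that $(w,f)$ is universal.

It remains to see that the two cases exclude each other. For $\rank K=1$, where Definition~\ref{def:univ} contains no admissible $m$, the kernel is of gradient type and we do not count it as universal. For $\rank K\ge2$, universality applied to $\Psi(\xi)=\xi/2$ gives a return map that is a contraction of $\Delta$, and hence a nonconstant periodic orbit. By Proposition~\ref{prop:grad}, this is impossible for a kernel of gradient type.
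\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
As in Step 4 of the proof of Proposition~\ref{prop:scat}, we can change $\Psi$ away from $\Lambda$ so that it is the identity outside a compact set. After rescaling, this set and $\Lambda$ lie in $\{|\xi|<1/2\}$. Apply Theorem~\ref{thm:main} with $r=2$ and small $\eta$. Cut off $P-(\Psi,0)$ in the region $3/4\le|\xi|\le1$. This yields a map of $\R^m\times\{\|z\|_Z\le1\}$ into itself that is $O(\eta)$-close to $(\Psi,0)$ in $C^2$.

For small $\eta$, the graph transform~\cite{HPS} of this map is a contraction with constant $O(\eta)$. Its fixed point is an invariant $C^1$ graph over $\R^m$, of $C^1$ norm $O(\eta)$, which attracts all orbits at a uniform exponential rate. The map induced on the graph is a diffeomorphism that is $O(\eta)$-close to $\Psi$ in $C^1$.

We now use the structural stability of hyperbolic sets~\cite[Chapter 8]{Shub}. Every diffeomorphism that is sufficiently $C^1$-close to $\Psi$ has an invariant set $\Lambda'$ near $\Lambda$ on which it is conjugate to $\Psi|_\Lambda$. If $\Lambda$ is the maximal invariant set of a trapping neighborhood, then so is $\Lambda'$. The union of the orbits of \eqref{eq:amari} through $\Lambda'$ has the stated properties.
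\end{proof}

\section{Examples of kernels and gains}\label{sec:ex}

For a symmetric kernel the weight $\rho$ must be locally constant. So a symmetric kernel is of gradient type exactly when $w$ or $-w$ is nonnegative definite, which is the condition of~\cite{KT}.

\begin{ex}
Let $\Bcal$ be a compact interval and $w(x,y)=J(x-y)$. Statements on universality refer to an arbitrary gain of bell type.
\begin{enumerate}
\item \emph{(Mexican hat)} Let $J(x)=\ee^{-x^2/2}-a\ee^{-x^2/s^2}$ with $0<a<1$ and $s>1$. As computed in~\cite{KT}, $\hat J\ge0$ if and only if $\sqrt2\le s\le\sqrt2/a$. This condition is also necessary for definiteness on $\Bcal$, however short the interval is. Indeed, testing with finite differences shows that definiteness on $\Bcal$ implies $\int|p|^2\hat J\ge0$ for all polynomials $p$, and these are dense in $L^2(|\hat J|)$.

If $Kg=0$, then the analytic function $J*g$ vanishes on $\R$, and so $g=0$. Thus $K$ has dense range and infinite rank. Outside the stated range of parameters, the field is therefore universal in all dimensions. By Theorem~\ref{thm:rigid}, it is then not a gradient flow in the sense of Definition~\ref{def:grad} for any gain, decay rate or input.
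\item \emph{(Pure excitation)} The positive function $J(x)=\ee^{-x^4}$ violates, for small $x\ne0$, the inequality $J(0)-J(2x)\le4(J(0)-J(x))$ that holds for nonnegative definite functions. The rank is infinite, as in (i). So this kernel is universal in all dimensions.
\item \emph{(Ring model)} On $[-\pi,\pi]$, let $J(x)=J_0+J_1\cos x$ with $J_0<0<J_1$ and $J_0+J_1\ne0$. The kernel is indefinite and has rank three. It is universal for planar maps, and it supports chaotic attractors.
\item \emph{(Shifted Gaussian)} For $J(x)=\ee^{-(x-a)^2/2}$ with $a\neq0$, the kernel is not symmetric. It is nevertheless of gradient type, with $\rho(y)=\ee^{-2ay}$.
\end{enumerate}
\end{ex}

\begin{ex}\label{ex:EI}
Let $f_0$ be the logistic function. Consider an excitatory and an inhibitory population that share the kernel $w\ge0$:
\begin{align*}
\partial_tu_e&=-\alpha u_e+Kf_0(u_e)-Kf_0(u_i)+I,\\
\partial_tu_i&=-\alpha u_i+Kf_0(u_e)-Kf_0(u_i)+I-\alpha .
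\end{align*}
The subspace $u_i=u_e-1$ is invariant and exponentially attracting. On it we obtain \eqref{eq:amari} with the gain $f_0(s)-f_0(s-1)$, which is of bell type. So Corollary~\ref{cor:main} holds for this system with logistic gains whenever $w$ is not of gradient type.
\end{ex}

\begin{rem}
\begin{enumerate}
\item Theorem~\ref{thm:main} is false for a single population with a monotone gain. If $w$ is symmetric and $\varphi'=f$, the Hopfield energy
\[
\int_\Bcal\Big(\alpha uf(u)-\alpha\varphi(u)-If(u)-\tfrac12f(u)Kf(u)\Big)\dd x
\]
has the time derivative $-\int f'(u)(\partial_tu)^2\,\dd x$. For monotone $f$ this excludes periodic orbits, also for indefinite kernels. The associated metric depends on the state, so there is no conflict with Theorem~\ref{thm:rigid}.
\item The condition on the diagonal cannot simply be dropped. Let $w(x,y)=a(x)b(y)+b(x)a(y)$, where $a,b\in\Ccal$ are nonzero and have disjoint supports. This kernel is not of gradient type. Any periodic orbit lies in the plane $I/\alpha+\ran K$, where the vector field has divergence $-2\alpha$. So there is none.
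\end{enumerate}
\end{rem}

\section{Summary \& Discussion}\label{sec:sum}

For continuous kernels without zeros on the diagonal, we have shown that the definiteness condition of~\cite{KT}, extended by a weight, marks the exact boundary of the gradient regime. It is necessary for a Hilbert space gradient structure under either hypothesis of Theorem~\ref{thm:rigid}. For gains of bell type, the rank is the only invariant of the kernel that limits the return maps on the other side of this boundary. An arbitrarily small change of the connectivity can therefore turn a field that settles under every static stimulus into one in which static stimuli select attractors of any dimension.

The result describes what is possible, and it does not say what is typical. The inputs we construct vary on fine spatial scales, the attractors lie in thin tubes, and we have no useful bound on how small $\alpha$ must be. Some smallness is needed, since the flow is a contraction in $L^2(\Bcal)$ for $\alpha>\|K\|\,\|f'\|_\infty$. Quantitative versions, the effect of noise on these attractors, and the classification of the kernels that are universal for a single population with a sigmoid gain are not addressed here.

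\appendix

\section{Eigenvalues of diagonally scaled matrices}\label{sec:app}

We prove Lemma~\ref{lem:osc}. The argument is close to the theory of real stable polynomials. Step 1 below leads to the nonnegativity of the Rayleigh differences studied by Br\"and\'en~\cite{Branden}. The symmetrization in Step 2 and the irreducibility used afterwards parallel arguments in Al Ahmadieh's description of real stable matrices~\cite{AlA}. We give direct proofs of what we need.

Let $W$ be connected with positive diagonal. For $\kappa\in\C^N$ put
\[
p(\kappa):=\det(1-WD_\kappa),\qquad G(\kappa):=(1-WD_\kappa)^{-1}W .
\]
The polynomials $p$ and $pG_{ij}$ have degree at most one in each variable. With $p$ and $G$ evaluated at $\kappa$, the formulas for rank-one perturbations read
\begin{equation}\label{eq:rank1}
p(\kappa+te_l)=p\,(1-tG_{ll}),\qquad G_{ij}(\kappa+te_l)=G_{ij}+\frac{t\,G_{il}G_{lj}}{1-tG_{ll}} .
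\end{equation}
In particular, $\partial_lp=-pG_{ll}$ and $\partial_lG_{ij}=G_{il}G_{lj}$.

\begin{lem}\label{lem:real}
Suppose there is an $\omega_0>0$ such that no matrix $WD_\kappa$ with $\kappa\in\R^N$ has an eigenvalue $1+\ii\omega$ with $0<\omega<\omega_0$. Then $W$ is of gradient type.
\end{lem}

\begin{proof}
\emph{Step 1.}
Let $\zeta=1+\ii\omega$ with $0<\omega<\omega_0$. Since $1/\zeta=\bar\zeta/|\zeta|^2$, the hypothesis gives $p(\zeta\kappa)\ne0$ for all real $\kappa$. By \eqref{eq:rank1}, the number $\zeta G_{ii}(\zeta\kappa)$ is then never a nonzero real.

Fix a real $\kappa$ with $p(\kappa)\neq0$. The rational function $\lambda\mapsto G_{ii}(\lambda\kappa)$ equals $W_{ii}>0$ at $0$ and has finitely many zeros. For small $\omega$, none of them lies on the segment $[0,\zeta]$. So the path $s\mapsto\zeta G_{ii}(s\zeta\kappa)$, $0\le s\le1$, starts in the upper half plane and avoids $\R$. Thus $\operatorname{Im}\zeta G_{ii}(\zeta\kappa)>0$. Dividing by $\omega$ and letting $\omega\to0$, we obtain
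\begin{equation}\label{eq:Pi}
\Pi_i(\kappa):=\partial_\lambda\big[\lambda G_{ii}(\lambda\kappa)\big]_{\lambda=1}=\big((1-WD_\kappa)^{-2}W\big)_{ii}\ge0 .
\end{equation}
If $G_{jj}(\kappa)\neq0$, then \eqref{eq:rank1} gives
\[
\lim_{t\to1/G_{jj}}(1-tG_{jj})^2\,\Pi_i(\kappa+te_j)=\frac{G_{ij}G_{ji}\,\Pi_j}{G_{jj}^2}.
\]
The rational functions $G_{jj}$ and $\Pi_j$ do not vanish at $0$, so they are nonzero on a dense set. By \eqref{eq:Pi}, it follows that $(pG_{ij})(pG_{ji})\ge0$ on $\R^N$.

\emph{Step 2.}
Two affine functions of one real variable with a nonnegative product are linearly dependent. Applied in the variable $\kappa_l$, this gives $G_{ij}\partial_lG_{ji}=G_{ji}\partial_lG_{ij}$, that is,
\begin{equation}\label{eq:cycle}
G_{ij}G_{jl}G_{li}=G_{ji}G_{il}G_{lj}.
\end{equation}
No entry $G_{ij}$ vanishes identically. This is clear on the edges, because $G(0)=W$, and it extends along paths because $\partial_lG_{ij}=G_{il}G_{lj}$. Hence $r_{ij}:=G_{ji}/G_{ij}$ is a positive constant, and $r_{ij}=r_{il}r_{lj}$ by \eqref{eq:cycle}. With $\rho_i:=r_{i1}$ we get $\rho_iG_{ij}=\rho_jG_{ji}$, so $D_\rho W$ is symmetric.

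Thus $W$ is similar to the symmetric matrix $D_\rho^{1/2}WD_\rho^{-1/2}$. Let $\lambda_l$ be its eigenvalues. Summing \eqref{eq:Pi} over $i$ at $\kappa=(t,\dots,t)$ gives $\sum_l\lambda_l(1-t\lambda_l)^{-2}\ge0$. Letting $t\to1/\lambda_l$ excludes $\lambda_l<0$. So $D_\rho W$ is nonnegative definite.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
The polynomial $p$ is irreducible over $\C$. Indeed, every variable occurs in $p$, and two nonconstant factors would involve complementary sets of variables. For an edge $\{i,j\}$ between the two sets we would get $0=\partial_i\partial_j\log p(0)=-W_{ij}W_{ji}$, which is false.

Let $e=\deg p$ and $\chi(\mu,\kappa):=\mu^ep(\kappa/\mu)$, so that $\det(\mu-WD_\kappa)=\mu^{N-e}\chi(\mu,\kappa)$. The polynomial $\chi$ is irreducible and monic in $\mu$, hence irreducible over the field $\C(\kappa)$. Let $\mu_1,\dots,\mu_e$ be its roots in a splitting field. They are distinct, and the Galois group permutes them transitively. The following polynomials in $\kappa$ are nonzero.
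\begin{enumerate}
\item The discriminant of $\chi$ with respect to $\mu$.
\item The resultant of $\chi$ and $\partial\chi/\partial\kappa_j$ with respect to $\mu$, for each $j$. The second polynomial is nonzero and has lower degree in $\mu$.
\item For each rational $\vartheta\in(0,1)$, the product of $\mu_i-\vartheta\mu_j-(1-\vartheta)\mu_l$ over all ordered triples of distinct indices. If one factor vanished, then by transitivity every root would be a proper convex combination of two other roots. This is impossible for a finite subset of a real vector space.
\end{enumerate}
The set of $\kappa\in\R^N$ at which none of these countably many polynomials vanishes is dense.

For such $\kappa$, the nonzero eigenvalues of $WD_\kappa$ are simple by (i). Their eigenvectors have no zero entry. For if the $j$th entry vanished, the eigenvalue would persist when $\kappa_j$ is varied, contrary to (ii). By (iii), no nonzero eigenvalue is a proper rational convex combination of two other nonzero eigenvalues. These three properties are unchanged when $\kappa$ is multiplied by a positive number.

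Since $W$ is not of gradient type, Lemma~\ref{lem:real} provides a real $\kappa$ with an eigenvalue $1+\ii\omega$, where $\omega>0$ is as small as we like. Move $\kappa$ slightly into the dense set, and rescale it so that the real part of this eigenvalue is again $1$. If $1\pm\ii q\omega$ were eigenvalues for an integer $q\ge2$, then
\[
1+\ii\omega=\vartheta(1+\ii q\omega)+(1-\vartheta)(1-\ii\omega),\qquad\vartheta=\frac2{q+1},
\]
which we have excluded.
\end{proof}

\end{document}
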